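# OPTIMAL LAYER SELECTION FOR FEDERATED SHARPNESS-AWARE MINIMIZATION NEAR A LAYER-SYMMETRIC MINIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning (FL), heterogeneous clients can pull the global model toward sharp minima, and Sharpness-Aware Minimization (SAM) is used to resist this pull. FedLSAM perturbs only the $k$ layers with the largest global update, and has been explained as a cheap approximation of full-model SAM. We exhibit a class of problems where it beats full-model SAM by an unbounded factor, and determine how much further layer selection can go there. The class consists of rescaling-invariant $L$-layer losses with a nondegenerate, layer-symmetric orbit of minimizers, trained by heterogeneous, partially participating clients. In the limit of small learning rate, we compute the smallest perturbation radius that returns a nearly balanced minimizer to the flattest one. For full-model SAM this radius stays bounded away from zero, relative to the learning rate, as the imbalance vanishes. For FedLSAM it is proportional to the imbalance, and to first order no rule that perturbs $k$ layers per round does better. Cutting the sorted update norms at their largest gap is optimal in the same sense among all selection rules. Its largest possible gain over the best fixed $k$ is a factor $(\frac12+o(1))L^{1/4}$.

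## 1 INTRODUCTION

Federated learning alternates local training with model averaging (McMahan et al., 2017). When clients hold different data, this procedure favors parameters at which their gradients disagree (Lim et al., 2025), and it has been observed to find sharp minima (Caldarola et al., 2022).

SAM counters sharpness by evaluating each gradient after an ascent step of length $r$ (Foret et al., 2021). FedSAM runs it on every client (Qu et al., 2022). FedLSAM (Anonymous, 2027) restricts the ascent step to the $k$ layers that moved most in the previous round. Its authors argue that this approximates full SAM when those layers dominate the gradient, and they give a convergence bound with a residual proportional to $r^2$.

That analysis leaves three questions open. An approximation argument cannot explain why selection *outperforms* full SAM in their experiments. Their bound is best at $r=0$, so it does not say how small a radius still produces flatness. Finally, they leave the adaptive choice of $k$ as future work.

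In this paper, we study these questions in a solvable class of problems, specified by Assumptions 1–4 below. The minimizers differ by a rescaling of the layers, and the flattest one has equal layer norms. We find that *selection by update norm acts as feedback: it corrects a small imbalance with a force of fixed size, whereas the force of full SAM vanishes with the imbalance.*

Table 1 summarizes the results. The learning rate tends to zero, $\rho$ is the radius in units proportional to the learning rate, and $b$ is the centered vector of initial squared layer norms.

**Table 1:** Critical radius $\rho$ under Assumptions 1–4. Here $b_{(1)}\le\dots\le b_{(L)}$. Row 2 concerns random starts near balance. Rows 3 and 4 hold for small $b$, up to a factor $1+O_L(\|b\|)$.

| Rules allowed | Critical radius | Attained by |
|---|---|---|
| All layers | at least $\sqrt L$, tending to $\sqrt L$ as $b\to0$ | FedSAM |
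| At most $k$ layers, no feedback | $\frac{2L(L-1)\sqrt k}{(2L-1)k-L}$ | Random-$k$ |
| Exactly $k<L$ layers, any feedback | $\max\{\frac{L}{\sqrt k}b_{(L)},\,-\frac{L\sqrt k}{L-k}b_{(1)}\}$ | FedLSAM |
| Any layers, any feedback | $\sum_{j<L}\sqrt j\,(b_{(j+1)}-b_{(j)})$ | Gap rule (new) |

The lower bounds in the last two rows hold even for a server that knows every client's loss. Below these thresholds, sharpness exceeds every fixed bound.

## 2 RELATED WORK

### 2.1 Federated Learning with SAM

The closest analysis is that of Lim et al. (2025). They derive modified losses for FedAvg and unnormalized FedSAM, and show that a small radius only partly cancels the bias of local training. For centralized SAM, Wen et al. (2023) derive a flow along the manifold of minimizers. Li et al. (2024) show that SAM balances the norms of rescaling-invariant factors, building on the conservation law of Du et al. (2018). Our Lemma 1 combines these mechanisms and adds a layer mask. What is new is the optimization over selection rules, with matching lower bounds.

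### 2.2 SAM with Selective Perturbation

Perturbations have been restricted to normalization layers (Mueller et al., 2023) and to a few critical layers (Lee, 2024). Cheng et al. (2026) sample layers with a bandit algorithm and prove a stationarity rate matching that of SAM. Huang et al. (2026) divide the radius among blocks according to gradient energy. To our knowledge, no earlier work determines the radius that a selection rule needs for flatness, or bounds it over all rules.

Our tools are classical. We use differential-inclusion limits (Benaïm et al., 2005) and the viewpoint of null-controllable regions (Hu & Lin, 2001). The last row of Table 1 is a Lovász extension (Lovász, 1983). The bound without feedback adapts the volume argument behind data-rate theorems (Nair & Evans, 2004).

## 3 METHOD

### 3.1 Federated Learning with Layer-wise SAM

The model $x=(x^1,\dots,x^L)$ has $L\ge2$ layers. Client $i\in[m]$ draws mini-batches $\xi$ from a finitely supported distribution $\mathcal D_i$. The losses $f(\cdot;\xi)$ are $C^3$, and $F=\frac1m\sum_i\mathbb E_{\mathcal D_i}f(\cdot;\xi)$.

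In round $t$, the server first picks a mask $S_t\subseteq[L]$. It then samples $a$ clients uniformly without replacement. Each starts at $x_t$ and takes $\tau$ steps
$$
y\leftarrow y-\eta\nabla f(y+\epsilon;\xi),\qquad \epsilon=r\frac{\nabla_{S_t}f(y;\xi)}{\|\nabla_{S_t}f(y;\xi)\|},\tag{1}
$$
with a fresh $\xi$ in each step. Here $\nabla_S f$ is the gradient with the layers outside $S$ set to zero, and $0/0=0$. The server averages the results to obtain $x_{t+1}$.

### 3.2 Layer-Selection Criteria

A *rule* chooses $S_t$ from the history, the problem data, the hyperparameters and its own random bits. It is *oblivious* if the sequence $(S_t)$ is independent of the initial point and of all client and mini-batch draws. With $\Delta x_t=x_t-x_{t-1}$, we consider three rules in particular.

- **Top-$k$** (FedLSAM) takes the $k$ layers with the largest $\|\Delta x_t^l\|$.
- **Random-$k$** takes a fresh uniform set of size $k$. For $k=L$ this is FedSAM.
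- **Gap** takes a nonempty proper set $S$ maximizing $\min_{l\in S}\|\Delta x_t^l\|-\max_{l\notin S}\|\Delta x_t^l\|$.

Gap sorts the update norms and cuts at the largest gap, so it uses the same information as Top-$k$. For both rules, ties and the first mask are arbitrary.

### 3.3 Layer Imbalance Analysis

We work under four assumptions. Section 4 gives examples of every depth and width.

**Assumption 1** (Rescaling invariance). *If $c_l>0$ and $\prod_lc_l=1$, then $f(c_1x^1,\dots,c_Lx^L;\xi)=f(x;\xi)$.*

**Assumption 2** (Nondegenerate orbit). *$F$ has a local minimizer $x_*$ with $\|x_*^l\|=1$ for all $l$, and $\ker\nabla^2F(x_*)$ has dimension $L-1$.*

**Assumption 3** (Layer symmetry). *Neither $\langle\nabla_lf(x_*;\xi),\nabla_lf(x_*;\xi')\rangle$, for any $\xi,\xi'$, nor $\operatorname{tr}\nabla^2_{ll}F(x_*)$ depends on $l$.*

Write $g=\nabla_1f(x_*;\xi)$ and
$$
\zeta^2=\tfrac1m\textstyle\sum_i\|\mathbb E_{\mathcal D_i}g\|^2,\qquad \sigma^2=\tfrac1m\sum_i\mathbb E_{\mathcal D_i}\|g-\mathbb E_{\mathcal D_i}g\|^2,\qquad \beta=\tfrac1m\sum_i\mathbb E_{\mathcal D_i}\|g\|.
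$$
Let $\bar g_t$ be the average of $g$ over the $a\tau$ mini-batches of round $t$.

**Assumption 4** (Heterogeneity and partial participation). *Every possible draw has $\bar g_t\ne0$, and*
$$
\alpha:=\zeta^2\Big(1-\frac1\tau-\frac{m-a}{a(m-1)}\Big)-\frac{\sigma^2}{a\tau}>0.
$$

The rescalings of $x_*$ form a manifold of minimizers
$$
\Gamma=\big\{(\sqrt{n_l}\,x_*^l)_l:\ n_l>0,\ \textstyle\prod_ln_l=1\big\}.
$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^L$ onto $\mathbf 1^\perp$. The *imbalance* of a model is $b(x)=\Pi(\|x^l\|^2)_l$, and $b_t=b(x_t)$.

For each $b\in\mathbf 1^\perp$, exactly one positive vector $n=b+\kappa\mathbf 1$ has product 1, and it depends smoothly on $b$. Let $x(b)\in\Gamma$ be the corresponding point, and put
$$
q_l=1/n_l,\qquad Q_S=\textstyle\sum_{l\in S}q_l,\qquad Q=Q_{[L]}.
$$
We measure sharpness by $\operatorname{Sh}(x)=\operatorname{tr}\nabla^2F(x)/\operatorname{tr}\nabla^2F(x_*)$. By Assumptions 1 and 3, $\operatorname{Sh}(x(b))=Q/L$. This is at least 1, with equality only at $b=0$, and it tends to infinity with $\|b\|$.

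We fix the problem and $\tau$, start at $x_0\in\Gamma$, and let
$$
h:=\eta\tau\to0,\qquad r=\rho\,\frac{\alpha h}{2\beta},\qquad\rho\ge0\text{ fixed}.
$$

**Lemma 1** (Imbalance drift). *Let $b_t$ lie in a fixed compact set, and let $d_t:=\|x_t-x(b_t)\|\le1$. Write $\mathbb E_t$ for expectation given the past and $S_t$. Then $\|b_{t+1}-b_t\|=O(h^2)$, and*
$$
\|\Delta x_{t+1}^l\|=h\big(\|\bar g_t\|\sqrt{q_l}+O(d_t+h)\big),\tag{2}
$$
$$
\mathbb E_t[b_{t+1}-b_t]=\alpha h^2\big(V_{S_t}(b_t)+O(d_t+h)\big),\qquad V_S(b):=\Pi\Big(-q_l+\rho\,\frac{\mathbb 1_{l\in S}\,q_l}{\sqrt{Q_S}}\Big)_l.\tag{3}
$$

All proofs are in the Appendix.

**Remark 1** (Two forces). A layer with a small norm has a large $q_l$ and is sharp. The term $-q_l$, which comes from averaging clients that disagree, shrinks it further relative to the other layers. The SAM term enlarges the selected layers. By (2), update norms rank the layers by sharpness.

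### 3.4 Critical Radius Analysis

Let $T_h=\lfloor\exp(h^{-1/5})\rfloor$. We distinguish two mutually exclusive outcomes.

- A rule **flattens** if there is $M$ such that, for every $\varepsilon>0$ and some $s_0$, the following holds with probability tending to 1 as $h\to0$. Every round $t\le T_h$ has $\operatorname{Sh}(x_t)\le M$, and every round $s_0h^{-2}\le t\le T_h$ has $\|x_t-x_*\|\le\varepsilon$.
- A rule **sharpens** if, for every $M$ and $\varepsilon>0$ and some $s_0$, the following holds with probability at least $1-\varepsilon$ for all small $h$. Some round $t\le s_0h^{-2}$ has $\operatorname{Sh}(x_t)\ge M$ and $\operatorname{dist}(x_t,\Gamma)\le\varepsilon$.

For $1\le k<L$, define
$$
N_k(b)=\max\Big\{\frac L{\sqrt k}\,b_{(L)},\ -\frac{L\sqrt k}{L-k}\,b_{(1)}\Big\},\qquad N_*(b)=\sum_{j=1}^{L-1}\sqrt j\,\big(b_{(j+1)}-b_{(j)}\big).
$$

**Theorem 2** (Top-$k$ is optimal for fixed $k$). *There are $C,\delta_0>0$, depending only on $L$, such that the following holds under Assumptions 1–4, for $0<\|b_0\|\le\delta_0$ and $1\le k<L$.*

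1. *If $\rho\ge(1+C\|b_0\|)N_k(b_0)$, then Top-$k$ flattens.*
2. *If $\rho\le(1-C\|b_0\|)N_k(b_0)$, then every rule with $|S_t|=k$ for all $t$ sharpens.*

*Part 1 also holds for a random $b_0$ that satisfies its hypotheses almost surely.*

**Theorem 3** (Gap is optimal among all rules). *In the setting of Theorem 2:*

1. *If $\rho\ge(1+C\|b_0\|)N_*(b_0)$, then Gap flattens.*
2. *If $\rho\le(1-C\|b_0\|)N_*(b_0)$, then every rule sharpens.*

**Corollary 4** (Choice of $k$). *For $b\ne0$ in $\mathbf 1^\perp$, let $\mu=L\,b_{(L)}/(b_{(L)}-b_{(1)})$. Then $N_k(b)$ is minimized at $k=\lfloor\mu\rfloor$ or $k=\lceil\mu\rceil$. Moreover, as $L\to\infty$,*
$$
\sup_{b\ne0}\frac{\min_kN_k(b)}{N_*(b)}=\Big(\frac12+o(1)\Big)L^{1/4}.
$$

We next compare these thresholds with those of rules that use no feedback.

**Proposition 5** (Full perturbation). *Under Assumptions 1–4, for every $b_0\ne0$, FedSAM flattens if $\rho>\sqrt{Q(b_0)}$ and sharpens if $\rho<\sqrt{Q(b_0)}$.*

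**Theorem 6** (Oblivious rules). *Suppose Assumptions 1–4 hold and $b_0$ has a bounded, compactly supported density on $\mathbf 1^\perp$. For $1\le k\le L$, let*
$$
\rho_k=\frac{2L(L-1)\sqrt k}{(2L-1)k-L}\in\Big[\frac L{\sqrt k},\frac{2L}{\sqrt k}\Big].
$$

1. *If $\rho<\rho_k$, no oblivious rule with $|S_t|\le k$ flattens.*
2. *If $\rho>\rho_k$ and the support is close enough to 0, then Random-$k$ flattens.*
3. *If $\rho<1$, every oblivious rule sharpens.*

**Remark 2** (Unbounded separation). Fix any $\rho\in(0,1)$ and draw $b_0$ uniformly from a small enough ball around 0. Perturbing the single layer with the largest update flattens. With the same radius, FedSAM, every fixed mask and every oblivious random or cyclic schedule all sharpen.

**Remark 3** (Gradient dominance is not needed). Near $x_*$, any $k$ layers carry only about a fraction $k/L$ of the squared norm of a client gradient. So the benefit of Top-$k$ here does not come from approximating full SAM.

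## 4 EXAMPLES

### 4.1 Settings

**Deep scalar network –** Take four clients with losses $\frac12(x^1\cdots x^L-y_i)^2$ and labels $0,0,2,2$. Let $a=3$, $\tau\ge2$ and $x_*=\mathbf 1$. The Hessian at $x_*$ is $\mathbf 1\mathbf 1^\top$, and $g=\pm1$, $\bar g_t=\pm\frac13$. Assumptions 1–4 hold with $\alpha=\frac89-\frac1\tau$ and $\beta=1$.

**Rank-one matrix and tensor factorization –** Let $x^l\in\mathbb R^d$, and give client $i$ the loss $\frac12\|x^1\otimes\dots\otimes x^L-T_i\|^2$. Suppose the $T_i$ are symmetric with mean $u^{\otimes L}$, where $\|u\|=1$. At $x_*=(u,\dots,u)$, the Hessian form in direction $v$ is
$$
\Big(\sum_l\langle v^l,u\rangle\Big)^2+\sum_l\|v^l-\langle v^l,u\rangle u\|^2.
$$
Each layer has client gradient $u-T_i[u,\dots,u,\cdot]$. Hence Assumptions 1–3 hold. Assumption 4 holds for generic such $T_i$ whenever $2\le a<m$ and $\tau\ge2$.

### 4.2 Impact of the Number of Perturbed Layers

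Let $L=16$. Suppose four layers have a squared norm that is $\delta$ below that of the other twelve. Table 2 evaluates the thresholds. For Top-$k$, both too few and too many layers are costly. Anonymous (2027, Table 4) also report an interior optimum in $k$, although their networks lie outside our assumptions.

**Table 2:** Critical $\rho$ to leading order as $\delta\to0$.

| $k$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Top-$k$ | $4\delta$ | $2.83\delta$ | $2\delta$ | $4.24\delta$ | 4 |
| Random-$k$ | 32 | 14.76 | 8.89 | 5.85 | 4 |

Gap attains $2\delta$ without being given $k$. It can also beat every fixed $k$. If one layer lies $11\delta$ below fourteen equal layers and one lies $3\delta$ above them, then $\min_kN_k=28\delta$, while $N_*=(11+3\sqrt{15})\delta\approx22.6\delta$.

## 5 CONCLUSION

Near a layer-symmetric minimum and at small learning rates, selection by update norm reaches the flattest point with a radius arbitrarily smaller than full SAM needs. To first order in the imbalance, the FedLSAM criterion cannot be improved for a fixed $k$. Adapting $k$ gains at most a factor of about $L^{1/4}/2$, and the Gap rule collects all of the available gain.

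**Limitations and Future Work –** We let the learning rate vanish before the imbalance does, and we do not optimize the dependence of $C$ and $\delta_0$ on $L$. All points of $\Gamma$ have the same loss on every mini-batch, so the results concern sharpness and not test error. Assumption 2 excludes the neuron-wise symmetries of wide ReLU networks. Assumption 4 excludes full participation with exact gradients. Extending the thresholds to these cases remains open.

## A APPENDIX

- Section A.1 proves Lemma 1.
- Section A.2 reduces the algorithm to a controlled differential equation.
- Section A.3 proves Theorems 2 and 3 and Corollary 4.
- Section A.4 proves Proposition 5 and Theorem 6.

Assumptions 1–4 hold throughout. In A.1 and A.2, constants may depend on the problem, on $\rho$ and on the compact set, but not on $h$ or the rule.

### A.1 One Communication Round

*Proof of Lemma 1.* Differentiating Assumption 1 in $c$ shows that $\langle x^l,\nabla_lf(x;\xi)\rangle$ does not depend on $l$. Differentiating it in $x$ gives
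$$
\nabla_lf(x(b);\xi)=\sqrt{q_l}\,\nabla_lf(x_*;\xi).
$$
Since $r=O(h)$, all local iterates and perturbed points lie within $O(h)$ of $x_t$. So every layer gradient used in the round equals $\sqrt{q_l}\,\nabla_lf(x_*;\xi)+O(d_t+h)$. Averaging and using Assumption 3 gives (2).

**Local steps –** Consider a step (1), and let $G=\nabla f(y+\epsilon;\xi)$. Then
$$
\|y^l-\eta G^l\|^2-\|y^l\|^2=-2\eta\langle y^l+\epsilon^l,G^l\rangle+2\eta\langle\epsilon^l,G^l\rangle+\eta^2\|G^l\|^2.
$$
The first term does not depend on $l$, so $\Pi$ removes it. For $l\in S$, the map $v\mapsto\|v^l\|^2/\|v^S\|$ is Lipschitz when extended by zero. Also $G=\nabla f(y;\xi)+O(r)$. The other two terms therefore equal
$$
2\eta r\|g\|\frac{\mathbb 1_{l\in S_t}q_l}{\sqrt{Q_{S_t}}}+\eta^2q_l\|g\|^2+O\big(h^2(d_t+h)\big).
$$

**Aggregation –** The squared norm of an average is the average squared norm minus the variance. Let $\bar g_{t,i}$ be the mean of $g$ over client $i$'s mini-batches. Aggregation then subtracts
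$$
h^2q_l\cdot\tfrac1a\textstyle\sum_i\|\bar g_{t,i}-\bar g_t\|^2+O\big(h^2(d_t+h)\big)
$$
from the squared norm of layer $l$. Thus $\|b_{t+1}-b_t\|=O(h^2)$.

**Expectation –** Since $\nabla F(x_*)=0$, the variance formula for sampling without replacement gives
$$
\mathbb E\,\frac1a\sum_i\|\bar g_{t,i}-\bar g_t\|^2=\zeta^2+\frac{\sigma^2}\tau-\frac{m-a}{a(m-1)}\zeta^2-\frac{\sigma^2}{a\tau}.
$$
The terms $\eta^2q_l\|g\|^2$ contribute $h^2q_l(\zeta^2+\sigma^2)/\tau$ in expectation. Together with aggregation, this leaves $-\alpha h^2q_l$. The SAM terms have total coefficient $2hr\beta=\alpha h^2\rho$, which proves (3). ∎

### A.2 From Rounds to Limit Paths

Fix a compact set $\mathcal K\subset\mathbf 1^\perp$ containing $b_0$. Let $\theta$ be the first round with $b_t\notin\mathcal K$.

**Lemma 7** (Tracking). *There is an event, of probability $1-o(1)$ uniformly over rules and over $b_0\in\mathcal K$, on which all $t\le t'\le\min(\theta,T_h)$ satisfy*
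$$
d_t\le Ch^{1/8},\qquad\Big\|b_{t'}-b_t-\alpha h^2\sum_{j=t}^{t'-1}V_{S_j}(b_j)\Big\|\le Ch^{1/8}\big(1+h^2(t'-t)\big).\tag{4}
$$
*For Random-$k$, the same holds with $V_{S_j}$ replaced by its average over all sets of size $k$.*

*Proof.* Put $d(x)=\|x-x(b(x))\|$ and $E=F-F(x_*)$. Let
$$
W=\{x:\ \operatorname{dist}(b(x),\mathcal K)\le1,\ d(x)\le\delta\}.
$$
The Hessians along $\Gamma$ are congruent to $\nabla^2F(x_*)$, so by Assumption 2 they are positive definite on the normal spaces of $\Gamma$. The map $x\mapsto x(b(x))$ is a smooth retraction onto $\Gamma$. Hence, for a small fixed $\delta$, each of $d^2$, $E$ and $\|\nabla F\|^2$ is comparable to $\operatorname{dist}(x,\Gamma)^2$ on $W$.

Stop the process when it leaves $W$. The centered increments of $x_t$ and $b_t$ are martingale differences of size $O(h)$ and $O(h^2)$. Divide time into blocks of $B=\lceil h^{-1/2}\rceil$ rounds. By Azuma's inequality in each coordinate, their sums over a block have norms at most $h^{1/8}Bh$ and $h^{1/8}Bh^2$, except with probability $C\exp(-ch^{-1/4})$. A union bound covers all blocks that start by round $T_h$. This defines the event.

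Consider a block starting at $t<\theta$ with $d_t\le\delta/2$. The iterates move by $O(hB)=O(h^{1/2})$, so they stay in $W$. Since $\mathbb E_j[x_{j+1}-x_j]=-h\nabla F(x_j)+O(h^2)$, we obtain
$$
x_{t+B}=x_t-hB\big(\nabla F(x_t)+O(h^{1/8})\big).
$$
Taylor's theorem and $\|\nabla F\|^2\ge cE$ now give
$$
E(x_{t+B})\le(1-c'hB)E(x_t)+ChB\,h^{1/4}.
$$
As $E(x_0)=0$, induction yields $E=O(h^{1/4})$ at the start of each such block. Hence $d_j=O(h^{1/8})$ throughout.

For the second bound, sum (3) over complete blocks. The at most two incomplete blocks contribute $O(h^2B)$. For Random-$k$, repeat the argument without conditioning on $S_t$. ∎

We call $s=\alpha h^2t$ *slow time*. Take a sequence $h\to0$, outcomes in the events of Lemma 7, and windows of rounds inside $[0,\min(\theta,T_h)]$ whose slow lengths converge to a finite positive limit. Interpolate $b_t$ linearly in slow time, with each window shifted to start at 0. A *limit path* is a uniform limit of such curves.

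**Lemma 8** (Limit paths). *Every such sequence has a subsequence that converges to a Lipschitz limit path. Each limit path satisfies*
$$
\dot b=\textstyle\sum_Sp_S(s)V_S(b)\quad\text{for almost every }s,\tag{5}
$$
*where $p(s)$ is a probability vector on the masks the rule can use. For Random-$k$, $p$ is uniform. For almost every $s$ and every $S$ with $p_S(s)>0$:*

- *under Top-$k$, $b_l(s)\le b_j(s)$ for all $l\in S$ and $j\notin S$;*
- *under Gap, if $b(s)\ne0$, then $b_l(s)<b_j(s)$ for all $l\in S$ and $j\notin S$.*

*Proof.* The curves are uniformly Lipschitz by Lemma 1, so Arzelà–Ascoli applies. Pass to a further subsequence on which the indicators $\mathbb 1_{S_t=S}$ converge weak-* to functions $p_S$. Then (4) gives (5).

By Assumption 4 and finiteness, $\|\bar g_t\|$ is bounded away from zero. So (2) shows that the update norms, divided by their common factor $h\|\bar g_{t-1}\|$, converge uniformly to $\sqrt{q_l(s)}$. Note that $q_l>q_j$ exactly when $b_l<b_j$.

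If $S$ violates the Top-$k$ condition at $s$, then for small $h$ it is not chosen near $s$, apart from round 0. Thus $p_S=0$ almost everywhere near $s$. For Gap, a violating mask has limiting score at most zero, while some mask has a positive score when $b(s)\ne0$. The same conclusion follows. Countably many such neighborhoods cover all violating times. ∎

**Lemma 9** (Transfer).

*(a) Let $N\ge0$ be locally Lipschitz, vanish only at 0 and have compact sublevel sets. Let $N(b_0)\le c'<c$ almost surely, and take $\mathcal K=\{N\le c\}$. Suppose that for each $\varepsilon>0$ there is $\gamma>0$ such that every limit path has $\frac d{ds}N\le-\gamma$ almost everywhere on $\{N\ge\varepsilon\}$. Then the rule flattens.*

*(b) Fix $b_0$. Suppose that for each compact $\mathcal K$ there is $s_1$ such that no limit path from $b_0$ stays in $\mathcal K$ for slow time $s_1$. Then the rule sharpens.*

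*Proof.* (a) Fix $0<c_1<c_2<c$, and let $\gamma$ correspond to $\varepsilon=c_1$. On the event of Lemma 7, for small $h$, two facts hold up to round $\min(\theta,T_h)$.

First, $N(b_t)$ cannot stay above $c_1$ for slow time $c/\gamma+1$. Otherwise $N$ would fall by more than $c$ along a limit path.

Second, $N(b_t)$ cannot rise from $c_1$ to $c_2$. Consider such a rise from its last round with $N\le c_1$. By the first fact it has bounded slow length. It would therefore give a limit path that rises from $c_1$ to $c_2$ within $\{N\ge c_1\}$, which is impossible.

Taking $c_1>c'$ shows that $\theta>T_h$, so sharpness stays bounded. Taking $c_2$ small and using $d_t\le Ch^{1/8}$ gives the required closeness to $x_*$.

(b) Take $\mathcal K=\{Q\le L(M+1)\}$, with $M$ large enough that $b_0\in\mathcal K$. By Lemma 8, for small $h$ the event of Lemma 7 forces $\theta\le(s_1+1)/(\alpha h^2)$. At that round, $d_\theta\le Ch^{1/8}$ and $\operatorname{Sh}(x_\theta)\ge M$. ∎

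### A.3 Optimal Selection

*Proof of Theorems 2 and 3.* In this proof, constants depend only on $L$. Put $u_S=\Pi\mathbf 1_S/\sqrt{|S|}$ and $u_\emptyset=0$. For small $b$ we have $q=\mathbf 1-b+O(\|b\|^2)$, and hence
$$
V_S(b)=b+\rho u_S+O\big(\|b\|(\|b\|+\rho)\big).\tag{6}
$$

**A common differential identity –** Let $N$ be $N_k$ or $N_*$. Both are comparable to $\|b\|$ on $\mathbf 1^\perp$, and both are maxima of finitely many linear functionals. For $N_k$ the functionals are
$$
\lambda_l^+(b)=\frac L{\sqrt k}b_l,\qquad\lambda_l^-(b)=-\frac{L\sqrt k}{L-k}b_l.
$$
For $N_*$, put $w_j=\sqrt j-\sqrt{j-1}$. Summation by parts gives $N_*(b)=\sum_{j=1}^Lw_j(b_{(L)}-b_{(j)})$. The $w_j$ decrease, so by the rearrangement inequality $N_*$ is the maximum of
$$
\lambda_{l,\pi}(b)=\textstyle\sum_jw_j(b_l-b_{\pi(j)})
$$
over layers $l$ and permutations $\pi$.

Suppose $\lambda$ attains the maximum at $b(s)$. Then $N(b(\cdot))-\lambda(b(\cdot))$ has a minimum at $s$. So for almost every $s$, every such $\lambda$ satisfies $\dot N=\lambda(\dot b)$. By (5) and (6), there are $C_1$ and $c_1\le1/(4C_1)$ such that, while $N\le c_1$,
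$$
\dot N=N+\rho\sum_Sp_S\lambda(u_S)+e,\qquad|e|\le C_1N(N+\rho).\tag{7}
$$

Direct evaluation gives $N_k(-u_S)=1$ when $|S|=k$. It also gives $N_*(-u_S)=1$ for nonempty proper $S$, and $u_S=0$ for the other two masks. For every permitted mask, therefore,
$$
\lambda(u_S)\ge-N(-u_S)\ge-1.\tag{8}
$$
We now show that Top-$k$ and Gap attain this bound whenever $b\ne0$.

**Equality for Top-$k$ –** Set $z_l=k/L-\sqrt k\,b_l/N_k(b)$. Then $z\in[0,1]^L$ and $\sum_lz_l=k$. Thus at least $k$ entries are positive, and at most $k$ entries equal 1. By Lemma 8, $S$ consists of $k$ largest entries of $z$. It omits every entry equal to 0 and contains every entry equal to 1.

If $\lambda_l^+$ attains the maximum, then $z_l=0$, so $l\notin S$ and $(u_S)_l=-\sqrt k/L$. If $\lambda_l^-$ attains it, then $z_l=1$, so $l\in S$ and $(u_S)_l=(L-k)/(L\sqrt k)$. In both cases $\lambda(u_S)=-1$.

**Equality for Gap –** Let $\pi$ sort $b$ increasingly, and take $\lambda=\lambda_{\pi(L),\pi}$. By Lemma 8, every mask with positive weight is $\{\pi(1),\dots,\pi(j)\}$ for some $1\le j<L$. Since $\lambda(\mathbf 1)=0$,
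$$
\lambda(u_S)=-(w_1+\dots+w_j)/\sqrt j=-1.
$$

**Upper bounds –** Write $N_0=N(b_0)$, and choose $\delta_0$ so that $N_0<c_1$. For Top-$k$ and Gap, (7) gives
$$
\dot N\le N(1+C_1N)-\rho(1-C_1N)\qquad\text{when }0<N\le c_1.
$$
The right side increases with $N$. It is negative at $N_0$ if $\rho>N_0(1+C_1N_0)/(1-C_1N_0)$, which the hypothesis ensures for large $C$. It is then uniformly negative on $(0,c]$ for some $c>N_0$, and Lemma 9(a) applies. For random $b_0$, use the maximum of $N$ on the support in place of $N_0$.

**Lower bounds –** For any permitted rule, (7) and (8) give
$$
\dot N\ge\phi(N):=N(1-C_1N)-\rho(1+C_1N).
$$
Since $\rho\le N_0\le c_1\le1/(4C_1)$, the function $\phi$ increases on $[0,c_1]$. For large $C$, the hypothesis gives $\phi(N_0)>0$. So $N$ reaches $c_1$ within slow time $c_1/\phi(N_0)$. At that moment the spread $D=b_{(L)}-b_{(1)}$ is at least a constant $c_2>0$. Shrink $\delta_0$ so that $\rho\le N_0<c_2/(1+c_2)$.

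It remains to show that no rule can recover. Let $l$ and $j$ index a largest and a smallest entry of $b$. Since the $n$'s have product 1, we have $q_j\ge1$ and $n_l=n_j+D\le1+D$. Hence
$$
q_j-q_l=q_jD/n_l\ge q_jD/(1+D).
$$
The SAM term in (3) is nonnegative for layer $l$, and at most $\rho\sqrt{q_j}\le\rho q_j$ for layer $j$. For every choice of masks, with no smallness condition on $b$,
$$
\dot D\ge q_j\Big(\frac D{1+D}-\rho\Big).
$$
Once $D\ge c_2$, it therefore grows at rate at least $c_2/(1+c_2)-\rho>0$. Lemma 9(b) completes the proof. ∎

*Proof of Corollary 4.* Let $D=b_{(L)}-b_{(1)}$. Let $J$ take the value $j\in[L-1]$ with probability $(b_{(j+1)}-b_{(j)})/D$. Every distribution on $[L-1]$ arises in this way. Since $Lb_{(L)}=\sum_l(b_{(L)}-b_l)=D\,\mathbb EJ$, we have $\mu=\mathbb EJ$, and
$$
N_*=D\,\mathbb E\sqrt J,\qquad N_k=D\max\Big\{\frac\mu{\sqrt k},\frac{\sqrt k(L-\mu)}{L-k}\Big\}.
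$$
The first term in the maximum decreases in $k$, the second increases, and they agree at $k=\mu$. This identifies the best $k$ and gives
$$
D\sqrt\mu\le\min_kN_k\le D\mu/\sqrt{\lfloor\mu\rfloor}.
$$

Put $\ell=\sqrt{L-1}$. From $(\sqrt J-1)(\ell-\sqrt J)\ge0$ we get $\mathbb E\sqrt J\ge(\mu+\ell)/(1+\ell)$, with equality if $J\in\{1,L-1\}$. Such a two-point law with $\mu=\ell$ has ratio at least $(1+\ell)/(2\sqrt\ell)$.

Conversely, $\mu+\ell\ge2\sqrt{\mu\ell}$ bounds the ratio by $\sqrt{\mu/\lfloor\mu\rfloor}\,(1+\ell)/(2\sqrt\ell)$. Since $\mathbb E\sqrt J\ge1$, the ratio is also at most $\sqrt{2\mu}$. Use the first bound when $\mu\ge L^{1/4}$ and the second otherwise. ∎

### A.4 Rules without Feedback

Put $\omega_l=q_l/Q$. Differentiating $\prod_ln_l=1$ gives
$$
dn=(I-\mathbf 1\omega^\top)\,db.\tag{9}
$$

*Proof of Proposition 5.* Here $V_{[L]}=-(1-\rho/\sqrt Q)\,\Pi q$. By (9),
$$
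\dot Q=-\sum_lq_l^2\dot n_l=\Big(1-\frac\rho{\sqrt Q}\Big)\Big[\sum_lq_l^3-\frac1Q\Big(\sum_lq_l^2\Big)^2\Big].
$$
By Cauchy–Schwarz, the bracket is positive for $b\ne0$. If $\rho>\sqrt{Q(b_0)}$, apply Lemma 9(a) with $N=Q-L$. If $\rho<\sqrt{Q(b_0)}$, then $\dot Q$ has a positive lower bound on each compact subset of $\{Q\ge Q(b_0)\}$, and Lemma 9(b) applies. ∎

*Proof of Theorem 6.* We show that every permitted mask expands volume in the space of imbalances.

**The divergence –** Write $V_S=\Pi v(n)$ as in (3), and let $\partial v$ be the Jacobian of $v$. By (9), the divergence of $V_S$ on $\mathbf 1^\perp$ is $\operatorname{tr}\partial v-\omega^\top(\partial v)\mathbf 1$. Differentiating gives
$$
\operatorname{div}V_S=A-\frac\rho{\sqrt{Q_S}}\sum_{l\in S}q_l^2(1-\omega_l)+\frac\rho{2Q_S^{3/2}}\Big[\sum_{l\in S}q_l^3-\frac1Q\Big(\sum_{l\in S}q_l^2\Big)^2\Big],\tag{10}
$$
where $A=\sum_lq_l^2(1-\omega_l)>0$. For $S=\emptyset$, the divergence is $A$.

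At $b=0$ and $|S|=j\ge1$, (10) equals $(L-1)(1-\rho/\rho_j)$. The numbers $\rho_j$ decrease in $j$. So if $\rho<\rho_k$, all masks of size at most $k$ have divergence at least some $\gamma>0$ on a ball around 0.

We claim also that $\operatorname{div}V_S\ge(1-\rho)A$ everywhere. The bracket in (10) is nonnegative by Cauchy–Schwarz, so the claim is immediate if $Q_S\ge1$. Suppose $Q_S<1$ and $j\in S$. Then $q_j<1$, so the other $q_l$ have geometric mean above 1. This implies $\sum_{l\ne j}q_l^2\ge\sum_{l\ne j}q_l=Q-q_j$. Using $q_j\le Q_S\le\sqrt{Q_S}$, we obtain
$$
A=\sum_j\omega_j\sum_{l\ne j}q_l^2\ge\sum_{j\in S}q_j(1-\omega_j)\ge\frac1{\sqrt{Q_S}}\sum_{j\in S}q_j^2(1-\omega_j),
$$
which proves the claim.

**The volume bound –** Take $\mathcal K=\{Q\le L(M+1)\}$, with $M$ large enough that $\mathcal K$ contains the support of $b_0$. Let $\mathcal K'$ be its closed 1-neighborhood. Condition on the oblivious schedule. This changes neither the law of $b_0$ nor that of the sampling.

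The equation $\dot y=V_{S_{\lfloor s/(\alpha h^2)\rfloor}}(y)$ now defines one injective flow $\Phi_s$ for all initial points. By (4) and Grönwall's inequality, $\|b_t-\Phi_{\alpha h^2t}(b_0)\|=o(1)$ on bounded slow intervals up to $\theta$. This holds with probability $1-o(1)$, uniformly in the schedule.

Let $U\subseteq\mathcal K'$ be a compact set on which all permitted masks have divergence at least $\gamma>0$. Consider the initial points whose trajectories stay in $\mathcal K'$ during $[0,s_1]$ and in $U$ during $[s',s_1]$. By Liouville's formula, $\Phi_{s_1}$ has Jacobian determinant at least $e^{-Cs'+\gamma(s_1-s')}$ at these points. It maps them injectively into $\mathcal K'$. Since the density of $b_0$ is bounded, they have probability at most
$$
C\,e^{Cs'-\gamma(s_1-s')}.\tag{11}
$$
This tends to zero as $s_1\to\infty$, uniformly in $h$ and the schedule.

**Part 3 –** If $\rho<1$, take $U=\mathcal K'$ and $s'=0$. By (11), for large $s_1$ and small $h$, the run leaves $\mathcal K$ by slow time $s_1+1$ with probability at least $1-\varepsilon$. As in Lemma 9(b), it sharpens.

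**Part 1 –** If $\rho<\rho_k$, let $U$ be the ball found above. Suppose the rule flattens with sharpness bound $M$. Then, with probability tending to 1, the run never leaves $\mathcal K$ before round $T_h$, and after a fixed slow time $s'$ it stays in the concentric ball of half the radius. For large $s_1$, this contradicts (11).

**Part 2 –** The average $\bar V$ of $V_S$ over $|S|=k$ is equivariant under permutations of the layers. Hence $\bar V(0)=0$, and its Jacobian at 0 is a scalar on $\mathbf 1^\perp$. By (10), that scalar is $1-\rho/\rho_k<0$. Lemma 9(a) applies on a small ball with $N(b)=\|b\|$. ∎
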